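# An Approximation Scheme for GPU Pricing under Finite Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a vendor who sells $B$ GPUs to $m$ i.i.d. single-minded customers through one anonymous price menu, fixed in advance. Yu, Zhang, Zheng and Kandasamy showed that an ex-ante convex program earns a $\frac{1-\epsilon}{2}$ fraction of the revenue of the best menu, provided that values are regular and no request exceeds $\epsilon B$. We raise the factor to $1-\delta$, for every $\delta>0$, and remove both conditions. Our algorithm is deterministic, uses no extra capacity, and runs in time quasi-polynomial in $m$ and $B$. Under the Exponential Time Hypothesis, no polynomial-time algorithm has this guarantee, even for uniform values and requests of at most $B/2$. We also determine the worst-case ratio of the ex-ante menu itself whenever $1/\epsilon$ is an integer, and improve its guarantee for every $\epsilon$.

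## 1 Introduction

Customers buy GPUs in bundles of very different sizes, and a vendor with limited stock must decide what to charge for each size. A published price list is the simplest way to do so. Choosing the list is difficult because all entries draw on one inventory: a cheap bundle sold early may displace a valuable one later.

*Limits of existing guarantees.* Yu, Zhang, Zheng and Kandasamy [18] formalized this problem and proved it NP-hard. Their main sales theorem [18, Theorem 4] gives a $\frac{1-\epsilon}{2}$ approximation for regular values when the largest request $\overline N$ is at most $\epsilon B$. For unrestricted requests their best factor is $1/5$. Their only method with arbitrarily small error takes time exponential in $\overline N$, needs Lipschitz distributions, and has an additive guarantee.

**This work.** We ask how closely the best menu can be approximated. The obstacle is that revenue is sensitive to arithmetic. After many sales, the leftover stock can depend on the request sizes modulo some integer, and a single GPU can decide whether a valuable request fits. Thus sizes cannot simply be rounded, and expected demand does not determine revenue. We show that polylogarithmically many numbers nevertheless describe all the arithmetic that matters.

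### 1.1 Summary of our results and methods

*Hardness result.* Under the Exponential Time Hypothesis (ETH), some constant fraction of the optimum is out of reach in time polynomial in $m$ and $B$ (Theorem 1). The hard instances satisfy the assumptions of [18, Theorem 4] with $\epsilon=1/2$.

*Methods.* *(i)* Our main result is a $(1-\delta)$-approximation in quasi-polynomial time, for arbitrary value distributions and arbitrary request sizes (Theorem 2). *(ii)* The polynomial-time ex-ante menu of [18] achieves an explicit factor $\alpha(\epsilon)\ge(1-\epsilon)(1-\sqrt\epsilon/2)$, which is its exact worst case when $1/\epsilon$ is an integer (Theorem 3). Appendix A compares the guarantees.

**Related work.** The closest work is [18]. Static prices from deterministic relaxations go back to Gallego and van Ryzin [11], and Dizdar et al. [9] proved their asymptotic optimality with heterogeneous sizes. Knapsack prophet inequalities give constant factors against stronger benchmarks [10, 13]. Approximation schemes are known for sequential pricing with unit demands [5], and for adaptive stochastic knapsack problems with extra capacity [14]. Those schemes do not optimize a static menu over bundle sizes. Appendix B credits the techniques we use.

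## 2 GPU Sales

**Model.** We use the sales model of [18]. Customers $1,\dots,m$ arrive in order, with types $(V_i,N_i)\in\mathbb R_+\times[B]$ drawn i.i.d. from a known distribution. A menu is a function $p:[B]\to\mathbb R_+\cup\{+\infty\}$. Customer $i$ *submits* if $V_i\ge p(N_i)$. If at least $N_i$ GPUs remain, she then receives $N_i$ of them and pays $p(N_i)$. Otherwise she leaves, and the process continues. Let $\mathrm{Rev}(p)$ be the expected revenue and let
$$\mathrm{OPT}=\sup_p\mathrm{Rev}(p),$$
which we assume is positive and finite. Write $w_n=\Pr[N=n]$ and $S_n(x)=\Pr[V\ge x\mid N=n]$. For a given menu, a dynamic program over the remaining stock evaluates $\mathrm{Rev}(p)$ in time polynomial in $m$ and $B$.

**Hardness result.** The NP-hardness proof in [18] leaves room for a polynomial-time approximation scheme. We rule one out.

**Theorem 1** (No polynomial-time scheme)**.** *Assume ETH. There is an absolute constant $\delta_0>0$ such that no algorithm running in time polynomial in $m$, $B$ and the input length always finds a menu with $\mathrm{Rev}(p)\ge(1-\delta_0)\mathrm{OPT}$. This holds even if $\overline N\le B/2$ and every conditional value distribution is uniform on an interval.*

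The proof is in Appendix C.1. In the reduction, the sizes on offer encode an assignment to a system of equations. The first sales select a random equation, and a valuable request continues to fit only if that equation is satisfied.

### 2.1 A quasi-polynomial approximation scheme

The algorithm accesses the distribution through single-size pricing queries. Given $n$ and an interval $I$, a query considers the prices $x$ with $w_nS_n(x)\in I$. It returns one that maximizes $xS_n(x)$ up to a factor $1-\delta$, together with $w_nS_n(x)$, or reports that none exists. For a finite support this is a scan of the support. For a regular distribution it is a concave maximization in one variable.

**Theorem 2** (Approximation scheme)**.** *For every type distribution and every $\delta\in(0,1)$, a deterministic algorithm finds a menu $p$ with*
$$\mathrm{Rev}(p)\ge(1-\delta)\,\mathrm{OPT},$$
*using $\exp\big((\delta^{-1}\log(2mB))^{O(1)}\big)$ arithmetic operations and polynomially many queries.*

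*Proof outline and intuition.* A menu turns the remaining stock into a Markov chain, which drops by $n$ with some probability $q_n$. Let $H_t(r)$ be the revenue of a near-optimal menu when $t$ customers and $r$ GPUs remain. Another menu is almost as good if it nearly satisfies the same recursion. This is a linear condition on its probabilities, with coefficients $H_t(r-n)-H_t(r)$.

The key step is a structure lemma for these coefficients. As functions of $n$, they all lie near one subspace of polylogarithmic dimension. The subspace comes from the frequencies at which the chain mixes slowly. Sampling then shows that a fictitious market with polylogarithmically many sizes has almost the same $H$. We enumerate the fictitious markets, and for each one a divide-and-conquer search looks for a real menu that satisfies its recursion. The full proof is in Appendix C.2.

### 2.2 The exact guarantee of the ex-ante menu

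The ex-ante menu $p^{\mathrm{EA}}$ solves
$$\mathrm{EA}^\star=\max_p\Big\{m\sum_nw_n\,p(n)S_n(p(n))\;:\;m\sum_nw_n\,nS_n(p(n))\le B\Big\}.$$
In this subsection, as in [18, Theorem 4], the conditional value distributions are continuous and Myerson-regular, with finite mean and positive density on an interval. By [18, Lemma 1], $\mathrm{EA}^\star$ is then at least the revenue of every adaptive posted-price policy, and in particular at least $\mathrm{OPT}$.

**Theorem 3** (Exact ex-ante guarantee)**.** *Let $\overline N\le\epsilon B$ with $\epsilon\in(0,1)$. Put $\alpha(\epsilon)=\mathbb E\min\{\epsilon Z,1-\epsilon\}$, where $Z$ is Poisson with mean $1/\epsilon$. Then*
$$\mathrm{Rev}(p^{\mathrm{EA}})\ge\alpha(\epsilon)\,\mathrm{EA}^\star,\qquad \alpha(\epsilon)\ge(1-\epsilon)\Big(1-\frac{\sqrt\epsilon}{2}\Big)>\frac{1-\epsilon}{2}.$$
*If $1/\epsilon$ is an integer, the infimum of $\mathrm{Rev}(p^{\mathrm{EA}})/\mathrm{OPT}$ over such instances equals $\alpha(\epsilon)$.*

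At $\epsilon=1/2$ the factor rises from $0.25$ to $(1-e^{-2})/2\approx0.43$. At $\epsilon=1/10$ it rises from $0.45$ to about $0.82$.

*Proof intuition.* Nobody is blocked until more than $(1-\epsilon)B$ GPUs have been requested. Wald's identity converts the length of this period into an expected demand, and the worst case for that demand is Poisson. The proof is in Appendix C.3.

## 3 Conclusion

The best static GPU menu can be approximated to any fixed accuracy in quasi-polynomial time and, under ETH, not in polynomial time. The best factor achievable in polynomial time remains open.

*Limitations.* The exponent in Theorem 2 is large, so the scheme is not a practical substitute for the ex-ante menu. Its running time depends on the values of $m$ and $B$, rather than their bit lengths. We do not treat the rental model of [18].

# Appendix

## A Summary of our results

| Method | Assumptions | Fraction of OPT | Time |
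|---|---|---|---|
| Ex-ante menu [18] | regular, $\overline N\le\epsilon B$ | $(1-\epsilon)/2$ | polynomial |
| Virtual knapsack menu [18] | regular | $1/(5+\delta)$ | polynomial |
| Approximation scheme (Thm. 2) | none | $1-\delta$ | quasi-polynomial |
| Ex-ante menu (Thm. 3) | regular, $\overline N\le\epsilon B$ | $\alpha(\epsilon)$ | polynomial |
| Lower bound (Thm. 1) | uniform, $\overline N\le B/2$ | $1-\delta_0$ | not polynomial, under ETH |

## B Additional related work

**Sparse descriptions.** Moment matching and sparse Fourier transforms have been used to cover sums of independent integer variables [7, 8]. Generating a large spectrum by a set with distinct subset sums is a standard device, familiar from Chang [6]. Our sampling weights play the role of importance scores in spectral sparsification of graphs [16] and Cayley graphs [3]. Replacing a convex combination by a short sample is Maurey's argument, used algorithmically in [15, 2]. Our setting additionally requires control of the drift of the walk, of its behavior near zero stock, and of errors in the supremum norm.

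**Ex-ante guarantees.** Theorem 3 is in the spirit of the correlation-gap analysis of Yan [17]. Balkanski and Hartline [1] extended that analysis to heterogeneous payments of at most $1/k$ of a budget, obtaining the factor $(1-1/\sqrt{2\pi k})(1-1/k)$. The square-root order of the loss is therefore to be expected. Theorem 3 supplies the exact constant for the menu of [18].

## C Proofs

Notation is local to each of C.1, C.2 and C.3.

### C.1 Proof of Theorem 1

We use the following result [12, Theorem 1.2]. Under ETH there is a constant $\gamma\in(0,1)$ for which the following promise problem has no algorithm with running time $\Phi(k)\cdot(\text{input size})^{O(1)}$, for any computable $\Phi$. Given a constraint satisfaction problem with $k$ variables and constraints on pairs of variables, decide whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of the constraints.

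**From constraints to equations.** Merge the constraints on each pair of variables into their conjunction $e$, with weight $\mu_e$ proportional to their number and $\sum_e\mu_e=1$. We may assume that each $e$ is satisfiable on its own. Number the (variable, symbol) pairs $1,\dots,L$, and put $\chi(j)=j+3Lj^2$ and $C=8L^3$. The sum $\chi(j)+\chi(j')$ determines $j+j'$ and $j^2+j'^2$, and hence $\{j,j'\}$.

Give each variable the list of codes $\chi(j)$ of its symbols. For each $e$, add a variable whose list contains $C-\chi(j)-\chi(j')$ for every pair $(j,j')$ allowed by $e$. We obtain $K\le k^2$ variables $u\in[K]$ with lists $A_u\subseteq\{0,\dots,C\}$. Each $e$ is now a triple of variables with the equation
$$\sum_{u\in e}a_u=C .$$
Either some choice of $a_u\in A_u$ satisfies all equations, or every choice violates weight at least $\gamma$.

**The market.** Let $h$ be a large integer depending only on $\gamma$. Define
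$$T=4^{K+1},\qquad z=2CT^{K+1},\qquad s_u=4^uz+CT^u,\qquad r_e=\sum_{u\in e}s_u+C+z-1<Tz,$$
$$\lambda=\frac1{2KCh^{K+1}},\qquad m=\frac{h^2T}{\lambda},\qquad U=2mTz,\qquad B=7U.$$
The customer types are listed below, and their sizes are distinct. A type with nominal value $v$ has value uniform on $[(1-1/h)v,v]$.

| Type | Size | Probability | Nominal value |
|---|---|---|---|
| test $e$ | $3U-r_e$ | $\mu_e/5$ | $9$ |
| anchor | $2U$ | the remainder, at least $1/2$ | $6$ |
| spoiler | $Tz$ | $1/5000$ | $5000/m$ |
| label $(u,a)$, $a\in A_u$ | $s_u+a$ | $\lambda h^u$ | $1/(hm)$ |
| filler | $z$ | $\lambda$ | $1/(m\lambda)$ |
| premium | $z-1$ | $1/(hm)$ | $h$ |

Both $m$ and $B$ are at most a computable function of $k$ times $L^{O(1)}$, and $\overline N\le B/2$. Call tests and anchors *large*, and the other types *small*. Over the whole horizon, small customers request at most $U/2$ GPUs. Labels and fillers have total probability $O(1/h)$.

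We count every sale at its nominal value. This bounds true revenue from above. Conversely, any prescribed fractions of submitting customers are realized by a menu that earns at least $1-1/h$ times the nominal revenue. Premium revenue is at most
$$\frac1m\sum_{i=1}^m\Pr[\text{at least }z-1\text{ GPUs remain before customer }i]\le1,\tag{1}$$
and it equals this average if all premium customers submit.

**An idealized race.** For a menu, let $x,f,g\in[0,1]$ be the submitting fractions of the probability mass of tests, fillers and spoilers. Let $\theta$ be the share of tests among large submissions. Suppose for now that $0<\theta<1$.

Extend the customer sequence indefinitely. Tests (T), anchors (A) and spoilers then submit in the same random order as the arrivals of independent Poisson processes with rates $x$, $x(1-\theta)/\theta$ and $g/1000$. The race is *aligned* if the large submissions begin with TA, AT or AAT. This has probability
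$$y(\theta)=\theta(1-\theta)(3-\theta)\le 2/3.$$
The race *completes* once two anchors and a test have submitted. It is *perfect* if it is aligned and no spoiler submits before completion. Define its payoff as
$$\begin{cases}21&\text{if it is perfect,}\\ 15+f+g&\text{if it begins with TA or AT and is not perfect,}\\ 18+f+g&\text{otherwise.}\end{cases}$$
Let $F=F(x,\theta,f,g)$ be the expected payoff. Its supremum $F^\star\le21$ is an absolute constant.

**Lemma 1.** *We have $F^\star>20.61$. If $F\ge20.6$, then the race is perfect with probability at least $0.6$, $\theta\in[1/3,2/3]$, and $f,g\ge4/5$. Raising $x$ to $1$ never decreases $F$. If $F\ge20.6$ and $x\le1-\gamma/2$, then $F\le F^\star-c_1$, where $c_1>0$ depends only on $\gamma$.*

*Proof.* Take $x=f=g=1$ and $\theta=1/2$. Then $y=5/8$ and the expected completion time is at most $3$. A spoiler precedes completion with probability at most $0.003$ and costs at most $4$. Hence $F^\star\ge20.625-0.012$.

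Let $F\ge20.6$. The payoff is at most $20+\mathbf 1\{\text{perfect}\}$, so $y\ge\Pr[\text{perfect}]\ge0.6$. The function $y$ is concave, and $y(1/3),y(2/3)<0.6<y(1/2)$, so $\theta\in[1/3,2/3]$. Moreover,
$$F\le20+y-(2-f-g)(1-y)\le20+\tfrac23-\tfrac13(2-f-g),$$
which gives $f+g\ge9/5$.

Raising $x$ to $1$ speeds up both large processes by the factor $1/x$ and preserves their order. The payoff cannot fall. Let $\tau$ be the new completion time. The payoff rises by at least $1$ if the race is aligned and the first spoiler arrives in $(\tau,\tau/x)$. For $x\le1-\gamma/2$, this interval contains $(\tau,\tau/(1-\gamma/2))$. The probability of the resulting event is a positive continuous function of $(\theta,g)\in[1/3,2/3]\times[4/5,1]$. Let $c_1$ be its minimum. □

**Lemma 2.** *The expected nominal revenue from non-premium customers is at most $F+O(1/h)$.*

*Proof.* Let $\Sigma$ be the total nominal value of the spoilers and fillers that submit within the horizon. Its mean is $f+g$ and its variance is $O(h^{-2})$, so $\mathbb E|\Sigma-f-g|=O(1/h)$. Labels earn at most $1/h$.

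The first two large submissions always fit. Suppose the race is not perfect. After TT or AAA, no further large request fits. In an aligned race, a spoiler is sold before completion, and its size exceeds every $r_e$. Then nothing large fits after TA or AT, and only a third anchor fits after AA. Thus large sales earn $15$ or $18$, as in the payoff, or less if the horizon ends first. They use at most $6U$ GPUs, so every small submission is served.

Suppose the race is perfect. If two anchors and a test are sold, they earn $21$ and leave fewer than $Tz$ GPUs for small customers. Then no spoiler is sold, and fillers earn at most $h^{-2}$. Otherwise large sales earn at most $18$.

In all cases, non-premium revenue is at most the payoff plus $|\Sigma-f-g|+O(1/h)$. □

Call a run *clean* if the race is perfect, it completes within $m/h$ customers, no label or filler submits before completion, and no premium customer arrives within the horizon. If $x\ge1/2$ and $\theta\in[1/3,2/3]$, completion takes $O(1)$ customers in expectation. The probability of being perfect but not clean is then $O(1/h)$. A clean run leaves exactly $r_e$ GPUs at completion, where $e$ is the first test submitted.

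**If the equations are satisfiable.** By Lemma 1, we can choose parameters with $x=1$ and $F\ge F^\star-1/h$. Since $\theta\ge1/3$, the required probability of an anchor submission is at most $2/5$, which is available. Let all premium customers submit, together with exactly the labels $(u,a_u)$ of a solution.

Large sales finish within the horizon except with probability $O(1/h)$. The case analysis of Lemma 2 for imperfect races, and the revenue $21$ of clean runs, show that non-premium revenue is at least $F-O(1/h)$.

Suppose the stock equals $\sum_{v\in e'}(s_v+a_v)+z-1$ for a nonempty $e'\subseteq e$, as it does at completion of a clean run with $e'=e$. Put $u=\max e'$. The stock is less than $4^{u+1}z$, so labels of higher variables do not fit. The label of $u$ has probability $\lambda h^u$. Lower labels and fillers submit with total probability at most $2\lambda h^{u-1}$. Hence the next sale, if any, is the label of $u$, except with probability $O(1/h)$.

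After three such sales the stock is $z-1$, and only premium requests fit. In imperfect races at least $U/2$ GPUs always remain. So the average in (1) is $1-O(1/h)$, and
$$\mathrm{OPT}\ge F^\star+1-O(1/h).\tag{2}$$

**If every assignment violates weight at least $\gamma$.** Fix a menu. If no tests or no anchors submit, its revenue is at most $21+O(1/h)$. If $F<20.6$ or $x\le1-\gamma/2$, Lemmas 1 and 2 bound its revenue by $F^\star+1-\min\{0.01,c_1\}+O(1/h)$.

In the remaining case, the run is clean with probability at least $0.6-O(1/h)$. Let $a_u$ be given by the first label of $u$ submitted, and choose it arbitrarily if there is none. The identity $e$ of the first test is independent of this assignment and of cleanness, jointly. The tests that do not submit have weight at most $\gamma/2$. Hence, given a clean run, $e$ is violated with probability at least $\gamma/2$.

By Chebyshev's inequality, at least $T$ fillers submit among customers $m/h+1,\dots,2m/h$, except with probability $O(1/h)$. In a clean run the stock is then less than $z$. We claim that it can equal $z-1$ only if $e$ is satisfied.

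Suppose the stock reaches $z-1$. Let $j_u$ be the number of labels of $u$ sold, and let $A$ be the sum of the second coordinates of all labels sold. Since $r_e<Tz$, we have $\sum_uj_u<T$ and $A<CT$. Reducing the amount sold after completion modulo $z$ gives
$$\sum_uj_uCT^u+A\equiv\sum_{u\in e}CT^u+C\pmod z.$$
Both sides lie in $[0,z)$, so they are equal. Reducing modulo $CT$ gives $A=C$. Uniqueness of base-$T$ expansions then gives $j_u=\mathbf 1\{u\in e\}$. Until the label of $u\in e$ is sold, the stock is at least $s_u+z-1$, so every label of $u$ fits. The label sold is therefore the first one submitted. This proves the claim.

The average in (1) is thus at most $1-0.3\gamma+O(1/h)$. Combining the cases,
$$\mathrm{OPT}\le F^\star+1-\min\{0.01,\,c_1,\,0.3\gamma\}+O(1/h).\tag{3}$$

For a large constant $h$, the bounds (2) and (3) are separated by a constant factor. For small enough $\delta_0$, we could distinguish the two cases by evaluating a $(1-\delta_0)$-approximate menu and comparing its revenue with a fixed rational number. A polynomial-time algorithm would therefore contradict [12]. □

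### C.2 Proof of Theorem 2

It suffices to obtain a factor $1-O(\delta)$ when $1/\delta\ge10$ is an integer. Put
$$M=8mB/\delta,\qquad \ell=\lceil\log_2M\rceil.$$
All implied constants are absolute. "Quasi-polynomial" means $\exp((\ell/\delta)^{O(1)})$. Inequalities between functions are pointwise, and time indices range over $0,\dots,m$.

#### C.2.1 Preprocessing

A *rate vector* is a vector $q\in\mathbb R_+^B$ with $\sum_nq_n\le1$. For $f:\{0,\dots,B\}\to\mathbb R$, define
$$\nabla_rf(n)=\mathbf 1\{n\le r\}\big(f(r-n)-f(r)\big),\qquad P_qf(r)=f(r)+\langle q,\nabla_rf\rangle.$$
Thus $P_q$ is the transition operator of the stock. For a reward function $\rho$, set
$$H^{q,\rho}_0=0,\qquad H^{q,\rho}_{t+1}=\rho+P_qH^{q,\rho}_t.$$
To a menu $p$ we associate
$$q^p_n=(1-\delta)w_nS_n(p(n)),\qquad\rho^p(r)=\sum_{n\le r}q^p_n\,p(n),\qquad J(p)=H_m^{q^p,\rho^p}(B),$$
where an infinite price contributes zero. This is the revenue of $p$ when each customer is independently absent with probability $\delta$.

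**Lemma 3.**

*(a) $(1-\delta)\mathrm{Rev}(p)\le J(p)\le\mathrm{Rev}(p)$.*

*(b) $H_t^{q^p,\rho^p}\le8\ell\,\mathrm{OPT}$ for every menu $p$.*

*(c) With $M^3$ queries per size, we can list prices so that some menu $p^\star$ of listed prices has $J(p^\star)\ge(1-4\delta)\mathrm{OPT}$.*

*Proof.* (a) The expected payment of the $i$-th customer is nonincreasing in $i$. So the revenue from $j\le m$ customers lies between $(j/m)\mathrm{Rev}(p)$ and $\mathrm{Rev}(p)$. Average over the number of customers present.

(b) Split the sizes into at most $\ell$ classes $(B/(2k),B/k]$, with $k$ a power of two. Fix a class and put $a_n=mw_nS_n(p(n))$. Consider the menu that offers only a subset $S$ of the class, at the prices $p$. It serves the first $k$ submissions. Their total number $Z$ is binomial with mean $a(S)=\sum_{n\in S}a_n$, and
$$\mathbb E\min\{Z,k\}\ge k\,\mathbb E\big[1-(1-1/k)^Z\big]\ge k(1-e^{-a(S)/k})\ge\tfrac12\min\{a(S),k\}.$$
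Hence, when $a(S)>0$,
$$\frac{\min\{a(S),k\}}{a(S)}\sum_{n\in S}a_np(n)\le2\,\mathrm{OPT}.\tag{4}$$

Now consider the fractional knapsack problem $\max\{\sum_ny_np(n):0\le y\le a,\ \sum_ny_n\le k\}$ on this class. An optimal solution takes a set $S$ with $a(S)\le k$ in full, and at most one more size in part. Applying (4) to both pieces bounds its value by $4\,\mathrm{OPT}$.

From any initial stock, at most $2k$ requests of the class are served. So half of the vector of expected sales is feasible for this problem, and the class earns at most $8\,\mathrm{OPT}$.

(c) Divide $[0,1]$ into $M^3$ equal intervals and query each one. Take $p$ with $\mathrm{Rev}(p)\ge(1-\delta)\mathrm{OPT}$, and replace each price by the listed price for the same interval. Call the result $p^\star$. Then $\rho^{p^\star}\ge(1-\delta)\rho^p$. The two chains can be coupled to agree except with probability $mBM^{-3}$. On any path, the total reward under $\rho^p$ is at most $m\rho^p(B)\le m\,\mathrm{OPT}$. Thus $J(p^\star)\ge(1-\delta)(J(p)-\delta\,\mathrm{OPT})$, and (a) finishes the proof. □

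The best single-customer revenue from listed prices estimates $\mathrm{OPT}$ within a factor $2m$. By trying $O(\ell)$ units of currency, we may assume
$$\frac1{16\ell}\le\mathrm{OPT}\le\frac1{8\ell}.\tag{5}$$

From now on $q=q^{p^\star}$. Let $\rho$ be $\rho^{p^\star}$ rounded down to the set $\{0\}\cup\{(1+\delta)^jM^{-2}:j\ge0\}$, and write $H=H^{q,\rho}$. Since $\rho\le\rho^{p^\star}\le(1+\delta)\rho+M^{-2}$, Lemma 3 gives
$$0\le H_t\le1,\qquad H_m(B)\ge(1-O(\delta))\mathrm{OPT}.\tag{6}$$

For a rate vector $q'$, put $W_{q'}(r)=1/m+\sum_{n\le r}nq'_n$. Let $W$ be $W_q$ rounded up to an integer power of two, and define the tolerance
$$\sigma(r)=\rho(r)+W(r)/r\quad(r\ge1),\qquad\sigma(0)=0.$$
The functions $\rho$ and $W$ are nondecreasing, with values in known sets of size $O(\ell/\delta)$. Also, $r\sigma(r)$ is nondecreasing.

**Lemma 4** (Stability)**.** *Let $q'$ be a rate vector with $W_{q'}\ge W/4$. Suppose that $|\langle q'-q,\nabla_rH_t\rangle|\le\kappa\sigma(r)$ for all $t$ and $r$, where $\kappa\le1/2$. Then $|H_t^{q',\rho}-H_t|\le10\kappa\ell$.*

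*Proof.* The difference $D_t=H^{q',\rho}_t-H_t$ satisfies
$$D_{t+1}-P_{q'}D_t=(P_{q'}-P_q)H_t.\tag{7}$$
Hence $|D_t(r)|\le\kappa\sum_{j<t}\mathbb E\,\sigma(R_j)$, where $R_j$ is the chain $P_{q'}$ started at $r$.

A sale of $n$ GPUs from stock $R$ lowers $\sum_{i\le R}1/i$ by at least $n/R$. Therefore
$$\sum_{j<t}\mathbb E\big[\mathbf 1\{R_j\ge1\}\,W_{q'}(R_j)/R_j\big]\le2+\ln B\le\ell.$$
It follows that $|D_t(r)|\le\kappa(H_t^{q',\rho}(r)+4\ell)\le\kappa(1+|D_t(r)|+4\ell)$. Rearranging proves the lemma. □

#### C.2.2 The structure of revenue increments

For real $y$, let $[\![y]\!]\in(-1/2,1/2]$ be its residue modulo $1$, and let $\|y\|=|[\![y]\!]|$. A *frequency* is an element of $\frac1M\mathbb Z/\mathbb Z$. Below, $b$ ranges over the powers of two in $[1,B]$, and $\lambda$ over the powers of two in $[1/m,2]$. Each takes at most $\ell$ values. Define
$$\psi_{q',b}(\theta)=\frac1m+\sum_{n\le b}q'_n\|n\theta\|^2,\qquad\Gamma_{b,\lambda}=\{\theta:\psi_{q,b}(\theta)\le\lambda\}.$$

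Choose a maximal subset $\Theta_{b,\lambda}\subseteq\Gamma_{b,\lambda}$ whose subset sums are distinct. Counting subset sums gives $|\Theta_{b,\lambda}|\le\ell$. By maximality, each $\theta\in\Gamma_{b,\lambda}$ has a representation
$$\theta=\sum_{\vartheta\in\Theta_{b,\lambda}}c_{\theta\vartheta}\,\vartheta,\qquad c_{\theta\vartheta}\in\{-1,0,1\},\tag{8}$$
which we fix. Put $\beta_{b,\lambda}(n)=\mathbf 1\{n\le b\}\sum_{\vartheta\in\Theta_{b,\lambda}}\|n\vartheta\|$.

The *features* $x_1,\dots,x_d$, where $d\le\ell^3$, are the functions
$$n\mapsto[\![n\vartheta]\!]\cdot\mathbf 1\{n\le b,\ \beta_{b,\lambda}(n)\le1/8\},$$
one for each $b$, $\lambda$ and $\vartheta\in\Theta_{b,\lambda}$. For a sufficiently large absolute constant $C_0$, the *envelope* is
$$\omega(n)=C_0\bigg[\frac\ell\delta\Big(1+\sum_{b,\lambda}\frac{\beta_{b,\lambda}(n)^2}{\lambda}\Big)+\frac n{W(n)}\bigg].$$

We have $1\le\omega\le M^{O(1)}$. Cauchy–Schwarz gives $\sum_nq_n\beta_{b,\lambda}(n)^2\le\ell^2\lambda$. Also $\sum_nnq_n/W(n)\le\ln(W_q(B)/W_q(0))\le\ell$. Thus
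$$\langle q,\omega\rangle\le\Lambda:=3C_0\ell^5/\delta.\tag{9}$$

Call a vector in $\mathbb R^B$ *tame* if it equals $\sum_ia_ix_i+u$, where $\sum_i|a_i|\le M^3$ and $|u|\le\omega$. Call a rate vector $\hat q$ *comparable* if
$$\sum_n\hat q_n\le1-\delta/2,\qquad W/4\le W_{\hat q}\le2W,\qquad\psi_{\hat q,b}\ge\psi_{q,b}/2\quad\text{for all }b.$$
The vector $q$ itself is comparable. We first study a walk with no capacity constraint.

**Lemma 5** (Smoothing)**.** *Let $\hat q$ be comparable, fix $b$, and put $Qf(y)=f(y)+\sum_{n\le b}\hat q_n(f(y-n)-f(y))$. Let $F=\sum_{k<t}Q^kf_k$, where $t\le m$ and each $f_k:\mathbb Z\to[-1,1]$ has period $M$. For every integer $r$ there are coefficients $a_i$, supported on the features belonging to $b$, such that $\sum_i|a_i|\le2\pi m\ell M$ and, for all $n\le b$,*
$$\Big|F(r-n)-F(r)-\sum_ia_ix_i(n)\Big|\le O(\ell/\delta)\Big(1+\sum_\lambda\frac{\beta_{b,\lambda}(n)^2}\lambda\Big).$$

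*Proof.* The terms with $k<\ell/\delta$ contribute at most $2\ell/\delta$ to the increment. Fix $k\ge\ell/\delta$, and let $\lambda$ be the power of two in $[2\ell/(\delta k),4\ell/(\delta k))$. Then $4/m\le\lambda\le2$.

Let $\phi(\theta)$ be the Fourier multiplier of $Q$. The walk stays put with probability at least $\delta/2$, and $1-\cos2\pi y\ge8\|y\|^2$. So for $\theta\notin\Gamma_{b,\lambda}$,
$$1-|\phi(\theta)|^2\ge\delta\sum_{n\le b}\hat q_n(1-\cos2\pi n\theta)\ge8\delta\Big(\frac\lambda2-\frac1m\Big)\ge2\delta\lambda.$$
Hence $|\phi(\theta)|^k\le e^{-\delta\lambda k}\le M^{-2}$. Discarding these frequencies changes $Q^kf_k$ by at most $1/M$. What remains is a function
$$G(y)=\operatorname{Re}\sum_{\theta\in\Gamma_{b,\lambda}}g_\theta e^{2\pi \mathrm i y\theta},\qquad|g_\theta|\le1,$$
with $|G|\le2$ on the integers.

Fix $n\le b$ and write $\beta=\beta_{b,\lambda}(n)$. If $\beta>1/8$, the features belonging to $(b,\lambda)$ vanish at $n$, and the increment of $Q^kf_k$ is at most $2\le128\beta^2$ in absolute value.

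If $\beta\le1/8$, use (8) to define $\nu_\theta=\sum_\vartheta c_{\theta\vartheta}[\![n\vartheta]\!]$. Then $\nu_\theta\equiv n\theta\pmod1$ and $|\nu_\theta|\le\beta$. The function
$$\varphi(s)=\operatorname{Re}\sum_{\theta\in\Gamma_{b,\lambda}}g_\theta e^{2\pi\mathrm i(r\theta-s\nu_\theta)},\qquad s\in\mathbb R,$$
satisfies $\varphi(j)=G(r-jn)$ at every integer $j$.

Bernstein's inequality [4, Chapter 11] states that a finite exponential sum with angular frequencies in $[-\tau,\tau]$ satisfies $\|\varphi'\|_\infty\le\tau\|\varphi\|_\infty$. Here $\tau=2\pi\beta$. Every real number is within $1/2$ of an integer, so $\|\varphi\|_\infty\le2+\pi\beta\|\varphi\|_\infty$. This gives $\|\varphi\|_\infty\le4$. Applying Bernstein's inequality twice, and then Taylor's theorem, yields
$$|\varphi(1)-\varphi(0)-\varphi'(0)|\le8\pi^2\beta^2\le128\beta^2.$$
Moreover $\varphi'(0)=\sum_\vartheta a_\vartheta[\![n\vartheta]\!]$, where the coefficients do not depend on $n$ and satisfy $|a_\vartheta|\le2\pi M$.

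Thus the $k$-th term has remainder at most $128\beta_{b,\lambda}(n)^2+2/M$ for every $n\le b$. Each $\lambda$ is used by at most $4\ell/(\delta\lambda)$ values of $k$. Summing over $k$ proves the lemma. □

The next lemma restores the capacity constraint. Multiplying by the stock turns the effect of that constraint into a bounded source term.

**Lemma 6** (Structure)**.** *Let $\hat q$ be comparable. Suppose that $D_0=0$, $|D_t|\le1$ for $t\le m$, and $|D_{t+1}-P_{\hat q}D_t|\le\sigma$ for $t<m$. Then $\nabla_rD_t/\sigma(r)$ is tame for all $t$ and all $r\in[B]$.*

*Proof.* Fix $r$, choose $b$ with $b\le r<2b$, and let $Q$ be as in Lemma 5. On the integers $y\le r$, set $U_t(y)=yD_t(y)$ for $y\ge0$ and $U_t(y)=0$ for $y<0$. Put $f_t=U_{t+1}-QU_t$. This vanishes for $y\le0$. For $1\le y\le r$, direct expansion gives
$$\begin{aligned}f_t(y)={}&y\,(D_{t+1}-P_{\hat q}D_t)(y)+\sum_{n\le\min\{y,b\}}\hat q_n\,n\,D_t(y-n)\\&+\sum_{b<n\le y}\hat q_n\,y\,\big(D_t(y-n)-D_t(y)\big)+\sum_{y<n\le b}\hat q_n\,y\,D_t(y).\end{aligned}$$
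The three sums have disjoint ranges, and $y<2n$ in the last two. Therefore
$$|f_t(y)|\le y\sigma(y)+4W_{\hat q}(r)\le9r\sigma(r).$$

We have $U_t=\sum_{k<t}Q^kf_{t-1-k}$. Its values on $[r-b,r]$ involve the $f_j$ only on $[r-mB,r]$, which contains at most $M$ integers. We may thus replace the $f_j$ by $M$-periodic functions with the same bound, and apply Lemma 5 to $U_t/(9r\sigma(r))$.

For $n\le b$,
$$\nabla_rD_t(n)=\frac{U_t(r-n)-U_t(r)}r+\frac nr\,D_t(r-n).$$
For $b<n\le r$, the features belonging to $b$ vanish, and $|\nabla_rD_t(n)|\le2\le4n/r$. For $n>r$, both these features and the increment vanish. Finally, $n/(r\sigma(r))\le n/W(n)$ for $n\le r$.

So the remainder of $\nabla_rD_t/\sigma(r)$ is at most $\omega$ when $C_0$ is large enough. The coefficients have absolute sum at most $18\pi m\ell M\le M^3$. □

#### C.2.3 A sparse fictitious market

Put $\eta=\delta/(\ell^3\Lambda)$.

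**Lemma 7** (Sparsification)**.** *There is a rate vector $\hat q$ with $(\ell/\delta)^{O(1)}$ nonzero entries, all multiples of $M^{-C_1}$ for an absolute constant $C_1$, with the following property. The function $\hat H=H^{\hat q,\rho}$ satisfies $0\le\hat H_t\le2$, and for all $t$ and all $r\in[B]$, both*
$$\frac{\nabla_r\hat H_t}{2\sigma(r)}\qquad\text{and}\qquad\frac{\nabla_r(\hat H_t-H_t)}{30\eta\ell\,\sigma(r)}$$
*are tame.*

*Proof.* By (6) and Lemma 6, applied to $q$, each $\nabla_rH_t/\sigma(r)$ is tame. Let $u_{t,r}$ be its remainder. Let $\mathcal U$ consist of the vectors $u_{t,r}$, the all-ones vector, and the vectors
$$n\mapsto\frac{n\,\mathbf 1\{n\le r\}}{W(r)},\qquad n\mapsto\frac{\|n\theta\|^2\,\mathbf 1\{n\le b\}}{\psi_{q,b}(\theta)},$$
for all $r$, $b$ and $\theta$. Then $|\mathcal U|\le M^2$, and $|u|\le\omega$ for every $u\in\mathcal U$. To check this for the last family, choose $\lambda$ with $\lambda/2<\psi_{q,b}(\theta)\le\lambda$. By (8), $\|n\theta\|\le\beta_{b,\lambda}(n)$ for $n\le b$.

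Let $\mathbf e_n$ be the $n$-th unit vector. Consider the random vector equal to $(\Lambda/\omega(n))\mathbf e_n$ with probability $q_n\omega(n)/\Lambda$, and to zero with the remaining probability. It is well defined by (9). Let $Z$ be the average of $s$ independent copies. Then $\mathbb EZ=q$ and $\|Z\|_1\le\Lambda$. Each $\langle Z,u\rangle$ is an average of independent variables in $[-\Lambda,\Lambda]$.

Call $Z$ *good* if $|\langle Z-q,u\rangle|\le\eta$ for all $u\in\mathcal U$. By Hoeffding's inequality and a union bound, some $s=O(\ell\Lambda^2/\eta^2)$ makes the probability of a bad outcome at most $\eta/(4\Lambda M^3)$. Consequently,
$$\big\|\mathbb E[Z\mid\text{good}]-q\big\|_1\le\eta/(2M^3).$$

By Carathéodory's theorem in $\mathbb R^d$, a convex combination of $d+1$ good outcomes has the same inner products with the features as $\mathbb E[Z\mid\text{good}]$. This combination is good and has at most $(d+1)s$ nonzero entries. Round its entries down to multiples of $M^{-C_1}$. Since $\omega$ and $1/\eta$ are at most $M^{O(1)}$, a large enough $C_1$ gives a vector $\hat q$ with
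$$|\langle\hat q-q,u\rangle|\le2\eta\quad(u\in\mathcal U),\qquad|\langle\hat q-q,x_i\rangle|\le\eta M^{-3}\quad(i\le d).$$

The first set of inequalities shows that $\hat q$ is a comparable rate vector. Together, the two sets give $|\langle\hat q-q,\nabla_rH_t\rangle|\le3\eta\sigma(r)$. By Lemma 4, $|\hat H_t-H_t|\le30\eta\ell\le1$. Lemma 6 now applies to $\hat H/2$. By (7), it also applies to $(\hat H-H)/(30\eta\ell)$. □

#### C.2.4 Recovering a menu

The vector $\hat q$ need not come from any menu. The next lemma lets us search for a menu that imitates it.

**Lemma 8** (Selection)**.** *Suppose that each $n\in[B]$ has $M^{O(1)}$ options. Each option $o$ has a weight $c_o$, which is a positive multiple of $1/B$, and a vector $y_o$ whose dimension and supremum norm are at most $M^{O(1)}$. Suppose that every $y_o$ is within supremum distance $2c_o$ of one subspace $Y$ of dimension $(\ell/\delta)^{O(1)}$.*

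*A selection picks one option for each $n$, and its weight and vector are the corresponding sums. In quasi-polynomial time we can list selections so that every selection of weight at most $\Lambda+1$ has a listed counterpart with the same weight and with vector within supremum distance $\eta$.*

*Proof.* Put $\xi=\eta/(\ell(\Lambda+1))$. Process a balanced binary tree on $[B]$ from the leaves upward. At a leaf, the candidates are its options. At an internal node, they are the unions of one retained partial selection from each child. For each weight $c\le\Lambda+1$, retain a maximal family of candidates of weight $c$ whose vectors are pairwise more than $\xi c$ apart.

Weights and errors add across children. By induction, every partial selection of weight $c\le\Lambda+1$ at a node of height $j$ has a retained counterpart of weight $c$ within distance $(j+1)\xi c$. At the root this is at most $\eta$.

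It remains to bound the sizes of the retained families. Write $y_o=y'_o+v_o$, with $y'_o\in Y$ and $\|v_o\|_\infty\le2c_o$. For a partial selection of weight $c$, the vector $c^{-1}\sum v_o$ is a convex combination of the vectors $v_o/c_o$. By sampling and Hoeffding's inequality, it is within $\xi/4$ of an average of $s'=O(\ell/\xi^2)$ of them. There are $M^{O(s')}$ such averages.

The sum $\sum y'_o$ lies in a ball of radius $M^{O(1)}$ in $Y$. Since $c\ge1/B$, this ball is covered by $M^{O(\dim Y)}$ balls of radius $\xi c/4$. Hence $M^{O(s'+\dim Y)}$ balls of radius $\xi c/2$ cover all vectors of weight $c$. Each ball contains at most one retained vector. □

**The algorithm.** Enumerate the currency unit in (5), the step functions $\rho$ and $W$, the sets $\Theta_{b,\lambda}$, and the sparse vector $\hat q$. There are quasi-polynomially many choices. Each determines $\sigma$, the features, $\omega$ and $\hat H$.

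For each choice, run the procedure of Lemma 8, with the listed prices as options. Consider a price $p_o$ for size $n$, and put $q_o=(1-\delta)w_nS_n(p_o)$. Its weight is the least positive multiple of $1/B$ that is at least $q_o\omega(n)$. Its vector has four groups of coordinates:

1. $q_o\nabla_r\hat H_t(n)/\sigma(r)$, for all $t$ and all $r\in[B]$;
2. $q_o\,n\,\mathbf 1\{n\le r\}/W(r)$, for all $r\in[B]$;
3. $M^3q_o\,x_i(n)$, for all $i\le d$;
4. $q_op_o\,\mathbf 1\{n\le r\}/\rho(r)$, for all $r$ with $\rho(r)>\rho(r-1)$.

Abandon any run that exceeds the time bound of Lemma 8. Evaluate all menus produced, and return the best. The total time is quasi-polynomial.

**Proof of the guarantee.** Consider the correct choice. By Lemma 7, group 1 is within $2q_o\omega(n)$ of a fixed subspace of dimension at most $d$. Group 2 is bounded by $q_o\omega(n)$. Groups 3 and 4 have only $d+O(\ell/\delta)$ coordinates, whose directions we add to the subspace.

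All entries are at most $M^{O(1)}$, because $\sigma(r)\ge1/M$, $q_op_o\le\mathrm{OPT}\le1$, and the positive values of $\rho$ are at least $M^{-2}$. So Lemma 8 applies.

By (9), $p^\star$ has weight at most $\Lambda+1$. Let $p'$ be its listed counterpart, and put $q'=q^{p'}$. Its weight gives $\langle q',\omega\rangle\le\Lambda+1$, and group 3 gives $|\langle q'-q,x_i\rangle|\le M^{-3}$. Every tame vector $g$ therefore satisfies
$$|\langle q'-q,g\rangle|\le1+(2\Lambda+1)\le4\Lambda.$$
Combining this with group 1 and Lemma 7,
$$\begin{aligned}|\langle q'-q,\nabla_rH_t\rangle|&\le|\langle q'-q,\nabla_r\hat H_t\rangle|+|\langle q'-q,\nabla_r(\hat H_t-H_t)\rangle|\\&\le(\eta+120\eta\ell\Lambda)\,\sigma(r)\le\frac{121\delta}{\ell^2}\,\sigma(r).\end{aligned}$$

Group 2 gives $W_{q'}\ge W_q-\eta W\ge W/4$. Since $\ell\ge7$, we have $121\delta/\ell^2\le1/2$. Lemma 4 and (5) now yield
$$H_m^{q',\rho}(B)\ge H_m(B)-O(\delta/\ell)=H_m(B)-O(\delta)\,\mathrm{OPT}.$$

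Finally, group 4 gives $\rho^{p'}\ge(1-\eta)\rho$ at the jumps of $\rho$, and hence everywhere by monotonicity. Using Lemma 3(a) and (6),
$$\mathrm{Rev}(p')\ge J(p')\ge(1-\eta)H_m^{q',\rho}(B)\ge(1-O(\delta))\,\mathrm{OPT}.\qquad\square$$

### C.3 Proof of Theorem 3

**The guarantee.** Put $k=1/\epsilon$, and let
$$X_i=\frac{N_i\,\mathbf 1\{V_i\ge p^{\mathrm{EA}}(N_i)\}}{\epsilon B}\in[0,1],\qquad Y_i=\sum_{j\le i}X_j,\qquad\mu=\mathbb EY_m\in(0,k].$$
Let $\tau$ be the first $i$ with $Y_i>k-1$, or $m$ if there is none. Every submitting customer $i\le\tau$ is served. The event $\{i\le\tau\}$ depends only on earlier customers. By Wald's identity,
$$\frac{\mathrm{Rev}(p^{\mathrm{EA}})}{\mathrm{EA}^\star}\ge\frac{\mathbb E\tau}m=\frac{\mathbb EY_\tau}\mu\ge\frac{\mathbb E\min\{Y_m,k-1\}}\mu.$$

In the convex order, a variable in $[0,1]$ is dominated by the Bernoulli variable with the same mean, which is in turn dominated by the Poisson variable with that mean. This order is preserved by independent sums. The last numerator is therefore at least $g(\mu)=\mathbb E\min\{\mathrm{Poisson}(\mu),k-1\}$.

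The function $g$ is concave, because $g''$ is the expected second difference of a concave function, and $g(0)=0$. Hence $g(\mu)/\mu\ge g(k)/k=\alpha(\epsilon)$.

For the explicit bound, note that $\min\{Z,k-1\}\ge(1-\epsilon)\min\{Z,k\}$ and
$$\mathbb E\min\{Z,k\}=k-\tfrac12\mathbb E|Z-k|\ge k-\tfrac12\sqrt k.$$

**Tightness.** Let $k\ge2$ be an integer. For large $m$, put $s=m^2$ and $B=ks$, and use three sizes:

- size $s$, with probability $m^{-3}$ and value uniform on $[s^3,2s^3]$;
- size $s-1$, with probability $(k-1/m)/m$ and value uniform on $[1,2]$;
- size $1$, with the remaining probability and value uniform on $[1,2]$.

If everyone submits, expected demand is at most $1+(k-1/m)(s-1)+m\le B$. So $p^{\mathrm{EA}}$ posts the monopoly price of each size, which is the lower endpoint of its support. Offering only size $s$ shows that $\mathrm{OPT}\ge(1-o(1))s^2$.

Under $p^{\mathrm{EA}}$, the two smaller sizes earn at most $m=o(s^2)$. Size $s$ earns $s^2$ times the expected fraction of arrivals at which at least $s$ GPUs remain.

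Once $k-1$ customers of size $s-1$ and $k$ customers of size $1$ have arrived, fewer than $s$ GPUs remain. Indeed, either one of them was refused, or together they leave at most $s-1$. The first $k$ unit requests arrive within $o(m)$ customers with probability $1-o(1)$. By the Poisson limit theorem, the expected fraction is at most
$$\int_0^1\Pr[\mathrm{Poisson}(kt)\le k-2]\,dt+o(1)=\frac{g(k)}k+o(1).$$
Thus $\mathrm{Rev}(p^{\mathrm{EA}})/\mathrm{OPT}\le\alpha(1/k)+o(1)$ as $m\to\infty$. □
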